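\documentclass[runningheads,envcountsect]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\RelView}{\textsc{RelView}}
\newcommand{\FF}{\mathbb{F}_3}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rO}{\mathsf{O}}
\newcommand{\rL}{\mathsf{L}}
\newcommand{\rI}{\mathsf{I}}
\newcommand{\rM}{\mathsf{M}}
\newcommand{\rS}{\mathsf{S}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{Choice-free Relation-algebraic Control of Condorcet Voting with Ties Needs Exponential BDDs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Choice-free Control with Ties Needs Exponential BDDs}
\institute{}
\maketitle

\begin{abstract}
Berghammer and Schnoor solve control of Condorcet voting by deleting voters
with relation-algebraic terms that are evaluated on binary decision diagrams
(BDDs). We prove an unconditional lower bound for all programs of this kind.
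We allow loops, direct products, the powersets of the voters and of the
alternatives, and size comparison, but no arbitrary choices. If such a
program decides control for ballots with ties, then for infinitely many $n$
it needs BDDs of size $2^{\Omega(n)}$ on some election with $n$ voters and at
most $n$ alternatives, even if every operation gets its own optimal variable
order. This holds for Condorcet winners and for the uncovered set, already
for ties of bounded size, and also for tournaments as ballots. The known
terms match the bound up to the constant in the exponent. For linear ballots,
in contrast, BDDs of polynomial size suffice if the running time is not
restricted.
\end{abstract}

\section{Introduction}

Whoever decides who may vote has a hand in the outcome of an election.
Computational Social Choice studies this influence as \emph{control by
deleting voters}: can a given alternative be made a winner by excluding at
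most $k$ of the $n$ voters? For Condorcet winners the question is NP-hard
\cite{BTT}. Berghammer and Schnoor \cite{BS} solve it, and its variant for
the uncovered set, by short relation-algebraic terms. These terms range over
all $2^n$ sets of voters, and it is left to the BDDs of the \RelView\ system
to keep the relations small. As the authors point out, the method needs no
optimization specific to elections and extends to ballots that are not linear
orders. There are two obvious ways in which one might try to improve it.
\begin{itemize}
\item One can look for a \emph{better program}. It might use loops, and it
need not describe the winning sets of voters at all, since only one bit of
output is required.
\item One can look for \emph{better variable orders}. They can shrink a BDD
exponentially \cite{Bryant}, and they may be changed during the computation.
\end{itemize}
The usual lower bounds for BDDs and related representations do not address
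the first possibility. They concern a prescribed function \cite{deHaan}, a
single operation \cite{NND}, or derivations in which every diagram is a
consequence of a given formula \cite{IKRS,Mengel}. Suciu and Paredaens
\cite{SP} do prove an exponential bound for all expressions of a powerset
algebra that compute transitive closure, but for loop-free expressions and
uncompressed relations.

In this paper we show that both improvements together cannot avoid BDDs of
size $2^{\Omega(n)}$, as soon as ballots may contain ties of bounded size or
may be intransitive. Concretely, the bound holds for every \emph{choice-free}
program, that is, every while-program over the operations and types of the
specifications in \cite{BS}. Such a program cannot pick an arbitrary element
of a set. The bound uses no complexity-theoretic assumption and no limit on
the running time, and it is optimal up to the constant in the exponent. We
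also show that it fails if all ballots are linear. To our knowledge, it is the
first lower bound on BDD size for a control problem that applies to a whole
programming language.

Our elections are based on the construction of Cai, F\"urer and Immerman
\cite{CFI}. The closest earlier work is the recent separation of choiceless
polynomial time from polynomial time \cite{OpenAI}, which uses linear systems
over $\FF_3$ on three-dimensional grids whose symmetries contain Heisenberg
groups. The idea of using such non-commuting symmetries is due to that work.
Its theorem does not cover our setting. It is about polynomially bounded
computations with symmetric objects, whereas a BDD under an arbitrary order
does not respect the symmetries of the input, and a single relational
operation may quantify over all sets of voters. We therefore argue with matrix
ranks and Fourier expansions. We build a map that sends each relation of an
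accepting run to the corresponding relation of a rejecting run. It assigns
phases to characters, in the spirit of Grigoriev's degree bounds
\cite{Grigoriev}. An inequality of Cadney, Huber, Linden and Winter
\cite{CHLW} lets us handle arbitrary variable orders, and two-dimensional
expanders \cite{KKL,KO} make the exponent linear.

\section{Relation-algebraic Preliminaries}

We follow the notation of \cite{BS}. A relation with source $X$ and target
$Y$ is written $R:X\leftrightarrow Y$. The \emph{constants} are the empty,
universal and identity relations $\rO,\rL,\rI$, the projections $\pi,\rho$ of
direct products, the membership relations $\rM:X\leftrightarrow 2^X$, and the
size comparisons $\rS:2^X\leftrightarrow 2^X$, where $\rS_{Y,Z}$ means
$|Y|\le|Z|$.

An election has a set $N$ of $n\ge1$ voters, a set $A$ of $m$ alternatives,
and for each voter $i$ an asymmetric relation $>_i$ on $A$, her
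\emph{ballot}. Besides linear ballots we consider strict weak orders, i.e.,
rankings with ties, and tournaments, i.e., the ballots of the irrational
voters of \cite{FHHR}. The \emph{margin} of $a$ over $a'$ is the number of
voters with $a>_i a'$ minus the number with $a'>_i a$. If it is positive,
then $a$ \emph{dominates} $a'$. There are two winning conditions. A
\emph{Condorcet winner} dominates all other alternatives. An alternative is
\emph{uncovered} if no alternative covers it, where $a'$ \emph{covers} $a$ if
$a'$ and all alternatives dominating $a'$ dominate $a$.

The \emph{control problem} asks whether a given $a^*\in A$ wins after the
deletion of at most $k$ suitable voters. A program receives three relations:
$P:N\leftrightarrow A^2$ with $P_{i,(a,a')}$ iff $a>_i a'$, the point $p$
that describes $a^*$, and the vector $K$ that describes
$\{X\in2^N : |X|\ge n-k\}$.

\section{A Model of Choice-free Programs}

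Sources and targets of our relations are direct products of \emph{element
components} $N,A$ and \emph{set components} $2^N,2^A$. The empty product is
the singleton set. We regard a relation as a predicate on the list of all its
components.

\begin{definition}
A \emph{step} computes a relation $R$ from relations $R_1,R_2$ by
\[
R(\bar x)\iff\exists\bar y:\Phi\bigl(R_1(\bar z_1),R_2(\bar z_2)\bigr)
\]
or by the same formula with $\forall$ in place of $\exists$. Here $\Phi$ is a
Boolean function, $\bar x\bar y$ is a list of distinct components with
$\bar y$ possibly empty, and each $\bar z_j$ is a repetition-free list of
members of $\bar x\bar y$.

A \emph{choice-free program} has finitely many typed relational variables,
initially $\rO$. An assignment stores the result of a step whose operands are
variables, inputs or constants. Assignments are combined by sequencing,
conditionals and while-loops, with tests $R=\rO$. The program accepts or
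rejects according to whether a designated variable is non-empty when it stops.
\end{definition}

\noindent
Union, intersection, complement, transposition, composition, symmetric
quotient, pairing and the conversions between relations and vectors are all
steps. Tests for inclusion and equality reduce to tests for emptiness.

BDDs are always ordered. A set component is represented by one Boolean
variable per element, and an element component by any binary encoding.

\begin{definition}
The \emph{size} of an executed step is the least $w$ such that, under some
common order of the Boolean variables of $\bar x\bar y$, each of $R(\bar x)$,
$R_1(\bar z_1)$ and $R_2(\bar z_2)$ has a BDD with at most $w$ nodes.
\end{definition}

\noindent
Thus the order may depend on the input and may change after every step.
Reordering is free, and so are all diagrams that arise inside a step.

Section~4 of \cite{BS} gives, for each winning condition, a term for the
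vector $\mathit{cand}$ of all sets of voters for which $a^*$ wins. The
correctness proofs do not use linearity of the ballots. Testing whether
$\mathit{cand}\cap K$ is empty therefore decides control for all our kinds of
ballots. No relation in these terms has more than two set components, so all
steps have size at most $4^n(nm)^{O(1)}$.

\section{Two Elections with Many Symmetries}\label{sec:elections}

We first translate hitting set problems into elections. Let $N_0$ be a set of
size $n_0$, let $(H_h)_{h\in\HH}$ be a family of subsets of $N_0$, each of size
$\eta\ge1$, and let $1\le k\le n_0-\eta+1$. The alternatives are $a$, $c$ and
the \emph{rivals} $\HH\cup\{o_1,o_2\}$. There are five groups of voters.
\begin{enumerate}
\item Each $i\in N_0$ votes
$\{o_1,o_2\}\cup\{h: i\in H_h\}>c>\{h: i\notin H_h\}>a$.
\item $\eta$ voters vote $c>\HH\cup\{o_1,o_2\}>a$.
\item $n_0-k+1-\eta$ voters vote $\HH>c>\{o_1,o_2\}>a$.
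\item $n_0+1$ voters vote $\HH\cup\{o_1\}>a>c>o_2$.
\item $n_0+1$ voters vote $o_2>a>c>\HH\cup\{o_1\}$.
\end{enumerate}
We call the displayed sets \emph{tiers}. For the moment the preferences
inside a tier are arbitrary.

\begin{lemma}\label{lem:hitting}
After the deletion of a set $Y$ of at most $k$ voters, the following are
equivalent: (i) $a$ is uncovered; (ii) $c$ dominates all rivals; (iii)
$Y\subseteq N_0$, $|Y|=k$, and $Y$ meets every $H_h$.
\end{lemma}
\begin{proof}
Before the deletion, $a$ has margin $k+1$ over $c$, and every rival has
margin $2n_0-k+1>k$ over $a$. Afterwards $a$ still dominates $c$ and is
dominated by all rivals. So $c$ does not cover $a$, and a rival fails to
cover $a$ iff $c$ dominates it. Hence (i) and (ii) are equivalent.

The initial margin of $c$ over $o_j$ is $1-k$. It becomes positive iff
$|Y|=k$ and all members of $Y$ prefer $o_j$ to $c$. This holds for both $j$
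iff $|Y|=k$ and $Y\subseteq N_0$. In that case the margin of $c$ over
$h\in\HH$ changes from $k-1$ to $2|Y\cap H_h|-1$. Hence (ii) and (iii) are
equivalent.\qed
\end{proof}

\noindent
For the uncovered set we put $a^*=a$. For Condorcet winners we omit $a$ and
put $a^*=c$. In both cases control succeeds iff there is a hitting set of
size $k$.\footnote{With $\eta=2$ and linear ballots this reduces vertex cover
to control, which confirms the NP-hardness stated in Section~5 of the arXiv
version of \cite{BS}. The reduction given there needs a repair: deleting
$n/4$ voters of its second group, with distinct indices, always makes $a^*$
uncovered.}

Our hitting set instances come from two-dimensional simplicial complexes with
vertices $V$, edges $E$ and triangles $T$. The \emph{link} of $v\in V$ is the
graph on the edges at $v$ in which two edges are adjacent if they lie in a
common triangle. We use the following result of Kaufman and Oppenheim
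\cite{KO}. See \cite[Section~5 and Theorem~5.7]{HS}, applied in dimension two
with a prime greater than $101^2$.

\begin{theorem}[Kaufman and Oppenheim]\label{thm:KO}
There are constants $d,r\ge10^4$ and arbitrarily large finite complexes
$(V,E,T)$ such that the graph $(V,E)$ is $d$-regular, all links are
$r$-regular, and the normalized adjacency matrices of all these graphs have
second largest eigenvalue at most $\gamma=1/100$.
\end{theorem}

\noindent
In particular, all these graphs are connected. Fix such a complex and orient
its edges and triangles. Let $\partial:\FF^T\to\FF^E\to\FF^V$ be the boundary
maps and $\delta:\FF^V\to\FF^E\to\FF^T$ their transposes, so that
$\partial\partial=0$ and $\delta\delta=0$. We write $\one_j$ for a unit
vector, $\partial t$ for $\partial\one_t$, and $|F|$ for the number of
non-zero entries of a vector $F$. Part (b) of the next lemma adapts an
argument of Kaufman, Kazhdan and Lubotzky \cite{KKL} to $\FF_3$.

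\begin{lemma}\label{lem:expansion}
(a) For each $u\in\FF^V$ there is a constant vector $u_0$ with
$|u-u_0|\le|\delta u|$.
(b) For each $F\in\FF^E$ with $|F|\le|V|$ there is $u\in\FF^V$ with
$|F-\delta u|\le|\delta F|$.
\end{lemma}
\begin{proof}
In a $D$-regular graph on $M$ vertices with the above eigenvalue bound, a set
$S$ of vertices spans at most $\frac12D|S|(|S|/M+\gamma)$ edges.

(a) Subtract the most frequent value of $u$. The remaining support $S$ has
size at most $\frac23|V|$. At least $d|S|(\frac13-\gamma)\ge|S|$ edges leave
$S$, and $\delta u$ is non-zero on each of them.

(b) We may assume that $|F|$ is minimal among all $|F-\delta u|$, and we show
$|F|\le|\delta F|$. Let $E_F$ be the support of $F$, and let $\xi_v$ be the
fraction of the edges at $v$ that lie in $E_F$. Each edge at $v$ has value
zero in exactly one of $F$ and $F\pm\delta\one_v$. By minimality,
$\xi_v\le\frac23$. Counting in the links, the number of pairs of edges of
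$E_F$ that lie in a common triangle is at most
\[
\sum_{v\in V}\frac{rd\,\xi_v}{2}(\xi_v+\gamma)
=\frac r2\sum_{vv'\in E_F}(\xi_v+\xi_{v'}+2\gamma).
\]
The number of triangles with exactly one edge in $E_F$ is at least $r|F|$
minus twice the number of such pairs. Therefore
\[
|\delta F|\ge r\sum_{vv'\in E_F}(1-\xi_v-\xi_{v'}-2\gamma).
\]
The set $S=\{v:\xi_v>\frac1{12}\}$ satisfies $d|S|\le24|F|\le24|V|$, so it
spans at most $12|F|(24/d+\gamma)$ edges. The summand is at least
$\frac14-2\gamma-\frac7{12}$ for these edges and at least $\frac14-2\gamma$
for all others. Hence
$|\delta F|\ge r|F|(\frac14-9\gamma-168/d)\ge|F|$.\qed
\end{proof}

\noindent
For $b\in\FF^V$ we now encode the linear system $\partial z=b$, padded with
one unconstrained unknown $x_t$ per triangle. Let $E(v)$ and $T(v)$ be the
edges and triangles at $v$, and let $T(e)$ be the triangles at $e$. Choose an
edge $e_v\in E(v)$ for each $v$ and form the disjoint sets
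\[
\Omega_v=\FF^{T(v)}\times\FF^{E(v)\setminus\{e_v\}}\quad(v\in V),
\qquad
\Omega_e=\FF^{T(e)}\times\FF^{\{e\}}\quad(e\in E).
\]
An element $i=(x,z)$ of $\Omega_v$ has a unique \emph{completion} by a value
$z_{e_v}$ such that $(\partial z)_v=b_v$. For $e\in E(v)$, let
$\res^b_e(i)\in\Omega_e$ be the restriction of this completion.

We put $N_0=\bigcup_v\Omega_v$, $\HH=V\cup\bigcup_e\Omega_e$ and $k=|V|$. For
$v\in V$ let $H_v=\Omega_v$. For an edge $e$ from $v$ to $v'$ and
$\sigma\in\Omega_e$ let
\[
H_\sigma=\{i\in\Omega_v:\res^b_e(i)\ne\sigma\}\cup
\{i\in\Omega_{v'}:\res^b_e(i)=\sigma\}.
\]
The restriction maps are affine surjections, so all these sets have the same
size $\eta=3^{dr/2+d-1}$. The resulting election satisfies
$m\le n\le4\eta|V|$.

The sets $\Omega_v$ and $\Omega_e$, and the singletons of all other voters
and alternatives, are called \emph{cells}. Inside a tier, alternatives from
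different cells are ranked by a fixed linear order of the cells. For two
alternatives $\sigma,\sigma'$ in the same tier and cell there are two
versions. In the first they are tied, which gives strict weak orders with
indifference classes of size at most $\Delta=3^{r+1}$. In the second,
$\sigma$ is preferred to $\sigma'$ iff the first non-zero coordinate of
$\sigma-\sigma'$ is $1$, where $z_e$ is the last coordinate. This gives
tournaments. Fix a version and a winning condition, and let $P_b$ be the
relation that models the election.

\begin{lemma}\label{lem:answers}
Control succeeds for $P_0$. It fails for $P_b$ if $\sum_vb_v\ne0$.
\end{lemma}
\begin{proof}
For $b=0$, the zero vectors of the sets $\Omega_v$ form a hitting set of size
$k$. Conversely, a hitting set of size $k$ consists of exactly one $i_v$ from
each $\Omega_v$. Let $e$ lead from $v$ to $v'$ and put
$\sigma=\res^b_e(i_v)$. Since $H_\sigma$ is hit, $\res^b_e(i_{v'})=\sigma$.
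So the completions combine to a vector $z$ with $\partial z=b$, which implies
$\sum_vb_v=0$.\qed
\end{proof}

\noindent
The unknowns $x_t$ serve to create symmetries. For $t\in T$ and $y\in\FF^E$
put
\[
\alpha_t(x,z)=(x+\one_t,z),\quad
\beta_t(x,z)=(x,z+x_t\,\partial t),\quad
\theta_y(x,z)=(x,z+y),
\]
and let $\zeta_t=\theta_{\partial t}$. A cell with a coordinate $z_e$ also
has the coordinates $x_t$ for all $t\in T(e)$. So these formulas define
permutations of every $\Omega_v$ and $\Omega_e$, if absent coordinates are
ignored. Singleton cells are fixed. Let $G$ be the group generated by all
$\alpha_t$ and $\beta_t$. These generators have order three, generators of
different triangles commute, all $\theta_y$ commute with $G$, and
\begin{equation}\label{eq:heis}
\beta_t\alpha_t=\zeta_t\alpha_t\beta_t .
\end{equation}

\begin{lemma}\label{lem:symmetry}
(a) The permutation $\theta_y$ maps $P_b$ to $P_{b+\partial y}$, and $G$
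preserves $P_b$.
(b) The group $G$ has a subgroup $G_0$ of order at most $q=27^{3dr/2}$ whose
orbits are the cells.
\end{lemma}
\begin{proof}
(a) By the definition of completions,
$\res_e^{b+\partial y}(\theta_yi)=\theta_y\res_e^b(i)$. The maps $\res^b_e$
commute with $\alpha_t$ and, since $\partial\partial t=0$, with $\beta_t$. So
tiers are mapped to the corresponding tiers. All our permutations preserve
the cells. They also preserve the tournament on $\Omega_e$, since they keep
the difference of the $x$-parts and, if that is zero, the difference of the
$z$-parts.

(b) The $\alpha_t$ generate all translations of the $x$-part of a cell. The
link of $v$ is connected, so the restrictions of the vectors $\partial t$ to
$E(v)$ span $\{z\in\FF^{E(v)}:(\partial z)_v=0\}$. Hence the $\zeta_t$
generate all translations of the $z$-part of $\Omega_v$, and clearly also of
$\Omega_e$. Thus $G$ is transitive on every cell.

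Colour the triangles greedily with $3dr/2$ colours so that triangles with a
common vertex get different colours. For each colour take the product of its
$\alpha_t$ and the product of its $\beta_t$. By (\ref{eq:heis}) these two
elements generate a group of order at most $27$, and the groups of different
colours commute. Let $G_0$ be their product. At most one triangle of each
colour acts non-trivially on a given cell, so $G_0$ and $G$ induce the same
permutations of that cell.\qed
\end{proof}

\section{Small BDDs Cannot Tell the Two Elections Apart}

Fix a choice-free program and a vertex $v_0$. We compare the runs on $P=P_0$
and $P'=P_{\one_{v_0}}$. Inputs and constants are $G$-invariant, and hence so
are all relations in both runs. Throughout this section
\[
s=|V|/30,\qquad \varepsilon=1/(360\eta q),\qquad
\omega=\exp(2\pi\sqrt{-1}/3),
\]
and $|V|$ is sufficiently large in terms of $d$, $r$ and the types that occur
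in the program.

We represent the value of an element component by a singleton set. A relation
then becomes a function $f:\{0,1\}^W\to\{0,1\}$, its \emph{code}, where $W$
consists of one copy of $N$ or $A$ per component. The code is zero unless all
element components are singletons. The copies of the cells partition $W$ into
\emph{blocks}, and $G$ acts on all blocks simultaneously. A permutation $g$
of $W$ acts on functions by $(gf)(X)=f(g^{-1}X)$.

For a complex-valued function $f$ on $\{0,1\}^W$ and $Q\subseteq W$, let
$\rk_Qf$ be the rank of $f$ as a matrix whose rows are the assignments to $Q$
and whose columns are the assignments to $W\setminus Q$. For all $Q,Q'$ we
have
\begin{equation}\label{eq:rank}
\rk_{Q\cap Q'}f\le\rk_Qf\cdot\rk_{Q'}f,\qquad
\rk_{Q\cup Q'}f\le\rk_Qf\cdot\rk_{Q'}f .
\end{equation}
The first inequality is \cite[Theorem~1]{CHLW}, and the second follows by
taking complements.

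\begin{definition}
Let $<$ be a linear order of the blocks. A \emph{prefix} of $<$ is the union
of an initial segment. A function $f$ is \emph{thin along} $<$ if it is
$G$-invariant and $\rk_Qf\le3^{s/3}$ for all prefixes $Q$. It is \emph{thin}
if it is thin along some order.
\end{definition}

\noindent
A variable order may scatter the variables of each block. The next lemma uses
the symmetry to gather them again.

\begin{lemma}\label{lem:thin}
If a step in one of the two runs has size at most $2^{\varepsilon n}$, then
the codes of its operands and its result are thin along one common order of
the blocks of $\bar x\bar y$.
\end{lemma}
\begin{proof}
Order $W$ by listing first the variables of the element components, and then
those of the set components in the order that witnesses the size of the step.
Let $f$ be one of the three codes, and let it have $\ell$ element components.
For fixed values of these, the rest of $f$ has a BDD with at most
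$2^{\varepsilon n}$ nodes. So it has at most that many subfunctions after any
initial segment $U$ of $W$. The indicator function of the fixed values has
rank one across every cut. Summing over the values gives
$\rk_Uf\le n^\ell2^{\varepsilon n}$.

Now order the blocks by their last variables. Every prefix $Q$ is the union
of all blocks contained in some initial segment $U$. The orbits of $G_0$ on
$W$ are the blocks, so $Q=\bigcap_{g\in G_0}gU$. By invariance,
$\rk_{gU}f=\rk_Uf$. From (\ref{eq:rank}) and $n\le4\eta|V|$ we obtain
\[
\rk_Qf\le(n^\ell2^{\varepsilon n})^q\le n^{\ell q}\,2^{|V|/90}
\le3^{|V|/90}=3^{s/3},
\]
as required.\qed
\end{proof}

\noindent
Next we let a separate translation $\theta_{y_B}$ act on each block $B$. This
is an action of a finite abelian group. So every function has a unique
decomposition $f=\sum_\lambda f_\lambda$, where $\lambda=(\lambda_B)_B$ with
$\lambda_B\in\FF^E$, and $(y_B)_B$ multiplies $f_\lambda$ by
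$\omega^{\sum_B\langle\lambda_B,y_B\rangle}$. We say that $f_\lambda$ has
\emph{character} $\lambda$. Characters add when functions are multiplied. The
\emph{spectrum} of $f$ is $\{\lambda:f_\lambda\ne0\}$. Its members are
\emph{local}: $\lambda_B$ is supported on the at most $d$ edges $e$ for which
the cell of $B$ has a coordinate $z_e$. For a union $Q$ of blocks we put
$\lambda(Q)=\sum_{B\subseteq Q}\lambda_B$.

\begin{lemma}\label{lem:heis}
Let $f$ be $G$-invariant, let $\lambda$ be in its spectrum, and let $Q$ be a
union of blocks. Then $\rk_Qf\ge3^{|\delta\lambda(Q)|}$. In particular,
$\delta\lambda(W)=0$.
\end{lemma}
\begin{proof}
Let $\mathcal V$ be the span of the functions on $\{0,1\}^Q$ obtained from
$f$ by fixing the other variables. It has dimension $\rk_Qf$ and is
$G$-invariant. Put $D=\delta\lambda(Q)$. Applying $\zeta_t$ to the variables
in $Q$ alone multiplies $f_\mu$ by $\omega^{(\delta\mu(Q))_t}$. Hence the sum
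of all $f_\mu$ with $\delta\mu(Q)=D$ is the projection of $f$ to a joint
eigenspace of these operators. It is non-zero, and the projection is a
polynomial in the operators. So the space
\[
\mathcal V_D=\{\psi\in\mathcal V:\zeta_t\psi=\omega^{D_t}\psi
\text{ for all }t\in T\}
\]
is non-zero. It is $G$-invariant because the $\zeta_t$ are central.

Take a joint eigenvector $\psi\in\mathcal V_D$ of the commuting operators
$\beta_t$. By (\ref{eq:heis}), $\prod_t\alpha_t^{j_t}\psi$ is again a joint
eigenvector, and its eigenvalue for $\beta_t$ is that of $\psi$ multiplied by
$\omega^{j_tD_t}$. This gives $3^{|D|}$ vectors with different systems of
eigenvalues, which are linearly independent. The last claim follows from
$\rk_Wf\le1$.\qed
\end{proof}

\noindent
We now assign a phase to each character of a thin function. Call $F\in\FF^E$
a \emph{small cocycle} if $\delta F=0$ and $|F|\le6s=|V|/5$. By
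Lemma~\ref{lem:expansion}, then $F=\delta u$ for some $u$ with $|u|\le|V|/5$.
A signed sum of at most four such vectors $u$ vanishes at some vertex. If its
image under $\delta$ is zero, then it is constant and therefore zero. This
shows that $u$ is unique, so we may define $\iota(F)=u_{v_0}$. It also shows:
\begin{itemize}
\item[$(*)$] If a signed sum of at most four small cocycles is zero, then so
is the same signed sum of their values under $\iota$.
\end{itemize}

\begin{definition}
Let $B_1<\dots<B_J$ be the blocks, and let $Q_j=B_1\cup\dots\cup B_j$. A local
character $\lambda$ is \emph{tame along} $<$ if $\delta\lambda(W)=0$ and
$|\delta\lambda(Q_j)|\le s$ for all $j$. A \emph{guide} for $\lambda$ is a
sequence $F_0,\dots,F_J\in\FF^E$ with $F_0=F_J=0$, $|F_j|\le2s$ and
$\delta F_j=\delta\lambda(Q_j)$. The \emph{phase} of $\lambda$ is
\[
\varphi_<(\lambda)=\sum_{j=1}^J\iota(F_{j-1}+\lambda_{B_j}-F_j)\in\FF .
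\]
\end{definition}

\noindent
The arguments of $\iota$ are small cocycles, since $4s+d\le6s$.

\begin{lemma}\label{lem:phase}
(a) A tame character has a guide with $|F_j|\le s$ for all $j$, and its phase
does not depend on the guide.
(b) If $\lambda$, $\mu$ and $\lambda+\mu$ are tame along $<$, then
$\varphi_<(\lambda+\mu)=\varphi_<(\lambda)+\varphi_<(\mu)$.
(c) If $f$ is thin along both $<$ and $<'$, then its spectrum is tame along
both, and $\varphi_<$ and $\varphi_{<'}$ agree on it.
\end{lemma}
\begin{proof}
(a) Given $F_{j-1}$ with $|F_{j-1}|\le s$, apply
Lemma~\ref{lem:expansion}(b) to $F_{j-1}+\lambda_{B_j}$. This yields $F_j$
with $\delta F_j=\delta\lambda(Q_j)$ and
$|F_j|\le|\delta\lambda(Q_j)|\le s$. In particular $F_J=0$. If $(F_j)$ and
$(F'_j)$ are any two guides, then each $F'_j-F_j$ is a small cocycle. By
$(*)$, the $j$-th summands differ by
$\iota(F'_{j-1}-F_{j-1})-\iota(F'_j-F_j)$. These differences add up to zero.

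(b) The sum of guides as in (a) for $\lambda$ and $\mu$ is a guide for
$\lambda+\mu$. Apply $(*)$ to each summand.

(c) Suppose first that a character is tame along two orders that differ by
exchanging adjacent blocks $B_j,B_{j+1}$. We can use guides that differ only
in $F_j$. By $(*)$, for both orders the two affected summands add up to
$\iota(F_{j-1}+\lambda_{B_j}+\lambda_{B_{j+1}}-F_{j+1})$. So the phases agree.

Now turn $<$ into $<'$ by adjacent exchanges: move the first block of $<'$ to
the first position, then the second block of $<'$ to the second position, and
so on. Every prefix that occurs is the union of a prefix of $<$ and a prefix
of $<'$. By (\ref{eq:rank}), $f$ has rank at most $3^{2s/3}$ across it. By
Lemma~\ref{lem:heis}, the spectrum of $f$ is tame along all these orders.\qed
\end{proof}

\noindent
For a function whose spectrum is tame along $<$ we define
\[
\tau_<f=\sum_\lambda\omega^{\varphi_<(\lambda)}f_\lambda .
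\]
For thin $f$ we put $\tau f=\tau_<f$, where $<$ is any order along which $f$
is thin. This is well defined by Lemma~\ref{lem:phase}(c). The map $\tau$
commutes with renaming components. It also commutes with adding components on
which $f$ does not depend, because their blocks have $\lambda_B=0$ and a
guide can stay constant there. We define $\bar\tau$ in the same way with
$\omega^{-1}$ in place of $\omega$. The next lemma also holds with $\tau$ and
$\bar\tau$ exchanged.

\begin{lemma}\label{lem:tau}
Let $\chi$ be the code of the universal relation on the given components.

(a) If $f_1,f_2,f_3$ are thin along one order $<$ and $\Psi$ is a polynomial
of degree at most three, then
$\tau_<(\chi\,\Psi(f_1,f_2,f_3))=\chi\,\Psi(\tau f_1,\tau f_2,\tau f_3)$.

(b) If a relation $R$ has a thin code $f$, then $\tau f$ is the code of a
relation $\tau R$ with $|\tau R|=|R|$.

(c) If $f$ is thin and $\tau f$ is $G$-invariant, then $\tau f$ is thin and
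$\bar\tau\tau f=f$.
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{lem:heis}, the characters of the three functions satisfy
$|\delta\lambda(Q)|\le s/3$ on all prefixes. So sums of up to three of them
are tame, and their phases add. The function $\chi$ has character $0$, whose
phase is $0$. The claim follows by expanding each monomial.

(b) We have $f=\chi f=\chi f^2$, so (a) gives
$\tau f=\chi\,\tau f=\chi\,(\tau f)^2$. Thus $\tau f$ is a code. The values
of a function with non-zero character sum to zero, and $\tau$ fixes the
component of character $0$. Hence $f$ and $\tau f$ have the same sum.

(c) Let $f$ be thin along $<$. For each vector $D$ that occurs as some
$\delta\lambda(Q_j)$ with $\lambda$ in the spectrum, fix $F(D)$ with
$\delta F(D)=D$ and $|F(D)|\le s$, where $F(0)=0$. This is possible by
Lemma~\ref{lem:phase}(a). Use the guides $F_j=F(\delta\lambda(Q_j))$, and
consider a prefix $Q_i$. The first $i$ summands of the phase depend only on
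the $\lambda_B$ with $B\subseteq Q_i$. The others depend only on the
remaining $\lambda_B$, because
$\delta\lambda(Q_j)=-\delta\lambda(W\setminus Q_j)$. So $\tau f$ arises from
the matrix of $f$ by one linear map on the rows and one on the columns, and
$\rk_{Q_i}\tau f\le\rk_{Q_i}f$. Thus $\tau f$ is thin along $<$, and
computing $\bar\tau$ along $<$ returns $f$.\qed
\end{proof}

\noindent
The map $\tau$ turns the first input into the second and leaves the constants
alone.

\begin{lemma}\label{lem:input}
The code of $P$ is thin, and $\tau P=P'$. If $R$ is $p$, $K$ or a constant of
the program, and its code is thin, then $\tau R=R$.
\end{lemma}
\begin{proof}
The codes of $\rO,\rL,\rS,K$ and $p$ are invariant under every permutation of
a single block. So they have character $0$ and are fixed by $\tau$.

The codes of $\rI,\pi,\rho$ and $\rM$ are products of boundedly many
conditions $X=Y$, $X\subseteq Y$ and $|X|=1$ on components. Take an order in
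which the copies of each cell are consecutive. A prefix separates the copies
of at most one cell. So each condition has rank at most $2^\eta$ across it,
and the code is thin along this order. The code is also invariant under
applying one translation to all copies of a single cell. Hence, for $\lambda$
in its spectrum, the $\lambda_B$ of the copies of each cell add up to zero.
Therefore $F_j=\lambda(Q_j)$ is a guide, and the phase is $0$.

A relation of the type of $P$ has at most $n^3$ tuples. If it is
$G$-invariant, its code is therefore thin along every order. Fix one cell of
voters and two cells of alternatives, and let $f^b$ be the code of the part
of $P_b$ that lies in their product. By linearity it suffices to show
$\tau f^0=f^{b'}$ for $b'=\one_{v_0}$. There is a vertex $v$ such that $f^b$
depends on $b$ at most through $b_v$.

Let $\lambda$ be in the spectrum of $f^0$ or $f^{b'}$. Both functions vanish
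unless all variables outside three fixed blocks are zero, so $\lambda_B=0$
for all other blocks. Hence $F_j=\lambda(Q_j)$ for $j<J$, together with
$F_J=0$, is a guide. The phase is thus $\iota(\lambda(W))=u_{v_0}$, where
$\lambda(W)=\delta u$ and $|u|\le|V|/5$. Choose $v_1\ne v$ with $u_{v_1}=0$.
Since the graph is connected, there is $y$ with
$\partial y=\one_{v_0}-\one_{v_1}$. Lemma~\ref{lem:symmetry}(a) gives
$f^{b'}=f^{\partial y}=\theta_yf^0$. Consequently
\[
f^{b'}_\lambda=\omega^{\langle\delta u,y\rangle}f^0_\lambda
=\omega^{\langle u,\partial y\rangle}f^0_\lambda
=\omega^{u_{v_0}}f^0_\lambda ,
\]
which is the component of $\tau f^0$ with character $\lambda$.\qed
\end{proof}

\noindent
This brings us to the main result. The map $\tau$ need not visibly commute
with quantifiers. We get around this by using both runs and counting tuples.

\begin{theorem}\label{thm:main}
There are constants $\varepsilon>0$ and $\Delta$ with the following property.
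Let the winners be the Condorcet winners or the uncovered alternatives.
Suppose that a choice-free program decides the control problem
\begin{itemize}
\item for all elections whose ballots are strict weak orders with
indifference classes of size at most $\Delta$, or
\item for all elections whose ballots are tournaments.
\end{itemize}
Then for infinitely many $n$ there is such an instance, with $n$ voters and
at most $n$ alternatives, on which the program executes a step of size greater
than $2^{\varepsilon n}$.
\end{theorem}
\begin{proof}
Take any sufficiently large complex from Theorem~\ref{thm:KO}. By
Lemma~\ref{lem:answers}, the program accepts $P$ and rejects $P'$. Assume
that all steps of both runs have size at most $2^{\varepsilon n}$. We show by
induction that the runs execute the same statements, and that the values
$R,R'$ of each variable in the two runs have thin codes and satisfy
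$R'=\tau R$. By Lemma~\ref{lem:tau}(b), $R$ is then empty iff $R'$ is empty.
So all tests have equal outcomes and both runs give the same answer, a
contradiction.

Initially all variables are $\rO$. Consider a step that computes $R$ from
$R_1,R_2$ in the first run and $R'$ from $R'_1,R'_2$ in the second. All six
codes are thin by Lemma~\ref{lem:thin}. By induction and
Lemma~\ref{lem:input} we have $R'_j=\tau R_j$, and
Lemma~\ref{lem:tau}(c) gives $R_j=\bar\tau R'_j$.

Let $f,f_1,f_2$ be the codes of $R,R_1,R_2$ as functions of all components
$\bar x\bar y$. They are thin along a common order. Write $\Phi$ as a
multilinear polynomial. If the step is existential, then
\[
\chi\cdot\Phi(f_1,f_2)\cdot(1-f)=0,
\qquad\text{and hence}\qquad
\chi\cdot\Phi(\tau f_1,\tau f_2)\cdot(1-\tau f)=0
\]
by Lemma~\ref{lem:tau}(a). The second equation says that
$R'\subseteq\tau R$. The same argument for the second run, with its own order
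and with $\bar\tau$, gives $R\subseteq\bar\tau R'$. Thus
\[
|R'|\le|\tau R|=|R|\le|\bar\tau R'|=|R'| ,
\]
and so $R'=\tau R$. If the step is universal, we start from
$\chi\cdot(1-\Phi(f_1,f_2))\cdot f=0$. Then both inclusions are reversed, and
again $R'=\tau R$.\qed
\end{proof}

\noindent
Whether $a^*$ is a Condorcet winner depends only on the comparisons that
involve $a^*$. For programs that see nothing else, the bound extends to
linear ballots.

\begin{corollary}
The conclusion of Theorem~\ref{thm:main} holds for Condorcet winners and
linear ballots if, instead of $P$, the program receives only the tuples of
$P$ that involve $a^*$.
\end{corollary}
\begin{proof}
Break the ties in $P$ and $P'$ arbitrarily. This changes neither the answers
nor the tuples that involve $a^*$. These tuples can be extracted from $P$ and
$P'$ by steps of polynomial size. With these steps put in front, the program
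accepts $P$ and rejects $P'$, which is all that the preceding proof uses. The
large step belongs to the original program, and so it also occurs on one of
the two linear elections.\qed
\end{proof}

\section{Small BDDs Suffice if All Ballots Are Linear}

A program that can read whole linear ballots can use them to break all
symmetries between the alternatives. For this reason Theorem~\ref{thm:main}
does not extend to such programs.

\begin{theorem}
For both winning conditions there is a choice-free program that decides the
control problem for linear ballots and has only steps of size $(nm)^{O(1)}$.
\end{theorem}
\begin{proof}
We use a set $Y\subseteq N$ as a name for the number $|Y|$. Call a relation
\emph{numerical} if it depends on its set components only through their
sizes. For a fixed type, such a relation has a BDD of polynomial size under
every order, since it suffices to remember the bits of the element components
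and one counter per set component. Steps preserve this property, and $\rS$
orders the numbers. So first-order operations on voters, alternatives and the
numbers $0,\dots,n$ can be carried out by steps of polynomial size.

For each voter $j$, the ballot $>_j$ orders $A$. Lexicographically it also
orders $A^2$, and then the rows of $P$. Write $i'\prec_j i$ if the row of
$i'$ precedes that of $i$, and $i'\preceq_j i$ if it precedes or equals it.
These relations are first-order definable from $P$. One symmetric quotient
with $\rM$ gives the triples $(j,i,Y)$ with $Y=\{i':i'\prec_ji\}$. There are
only $n^2$ of them, so their BDD is small under every order. The BDD of $\rM$
is small if its element component is read first. Composing with
$\rS\cap\rS^{\mathsf T}$ yields the numbers $|\{i':i'\prec_ji\}|$ as a
numerical relation. We do the same for $\preceq_j$.

Now give each number $y<n$ the common ballot of the voters $i$ with
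\[
|\{i':i'\prec_ji\}|\le y<|\{i':i'\preceq_ji\}| .
\]
For each $j$ this defines an isomorphic copy of the election whose voters and
alternatives are linearly ordered. The bound $k$ is available from the
numerical relation $K$. The control problem is in PSPACE. On ordered
structures, every such problem can be decided by iterating a first-order
operator until it is stationary and then evaluating a first-order sentence
\cite{AV,Vardi}; the stages encode the configurations of a Turing machine. We
run this iteration for all $j$ at once, with $j$ as an additional component,
until it is stationary for every $j$. All relations involved are numerical,
and all $j$ give the correct answer.\qed
\end{proof}

\noindent
This program may execute exponentially many steps. It saves space, but it is
not a practical algorithm.

\section{Conclusion}

For ballots with ties and for tournament ballots, we have determined the BDD
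size that choice-free programs need for control by deleting voters. It is
exponential in the number of voters, so loops, other specifications and
dynamic reordering can improve on the terms of \cite{BS} only by a constant
factor in the exponent. Our constant $\varepsilon$ is extremely small and
$\Delta$ is very large. The result is therefore asymptotic and makes no
prediction for elections of practical size.

We leave open how small $\Delta$ can be made, and whether the bound survives
if programs may form further types, such as $2^{N\times N}$.

\begin{thebibliography}{99}

\bibitem{AV}
Abiteboul, S., Vianu, V.: Fixpoint extensions of first-order logic and
Datalog-like languages. In: Proc.\ LICS (1989)

\bibitem{BTT}
Bartholdi, J.J., Tovey, C.A., Trick, M.A.: How hard is it to control an
election? Math.\ Comput.\ Modelling 16, 27--40 (1992)

\bibitem{BS}
Berghammer, R., Schnoor, H.: Relation-algebraic and tool-supported control of
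Condorcet voting. arXiv:1304.7244 (2013)

\bibitem{Bryant}
Bryant, R.E.: Graph-based algorithms for Boolean function manipulation. IEEE
Trans.\ Computers 35, 677--691 (1986)

\bibitem{CHLW}
Cadney, J., Huber, M., Linden, N., Winter, A.: Inequalities for the ranks of
multipartite quantum states. Linear Algebra Appl.\ 452 (2014);
arXiv:1308.0539

\bibitem{CFI}
Cai, J.-Y., F\"urer, M., Immerman, N.: An optimal lower bound on the number
of variables for graph identification. Combinatorica 12, 389--410 (1992)

\bibitem{FHHR}
Faliszewski, P., Hemaspaandra, E., Hemaspaandra, L.A., Rothe, J.: Llull and
Copeland voting computationally resist bribery and constructive control.
J.\ Artif.\ Intell.\ Res.\ 35, 275--341 (2009)

\bibitem{Grigoriev}
Grigoriev, D.: Linear lower bound on degrees of Positivstellensatz calculus
proofs for the parity. Theoret.\ Comput.\ Sci.\ 259, 613--622 (2001)

\bibitem{deHaan}
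de Haan, R.: Expressing linear orders requires exponential-size DNNFs.
arXiv:1807.06397 (2018)

\bibitem{HS}
Harsha, P., Saptharishi, R.: A note on the elementary HDX construction of
Kaufman-Oppenheim. arXiv:1912.11225, version of December 2019

\bibitem{IKRS}
Itsykson, D., Knop, A., Romashchenko, A., Sokolov, D.: On OBDD-based
algorithms and proof systems that dynamically change the order of variables.
J.\ Symb.\ Logic 85 (2020)

\bibitem{KKL}
Kaufman, T., Kazhdan, D., Lubotzky, A.: Isoperimetric inequalities for
Ramanujan complexes and topological expanders. Geom.\ Funct.\ Anal.\ 26
(2016); arXiv:1409.1397

\bibitem{KO}
Kaufman, T., Oppenheim, I.: Construction of new local spectral high
dimensional expanders. In: Proc.\ STOC, pp.\ 773--786 (2018)

\bibitem{Mengel}
Mengel, S.: Bounds on BDD-based bucket elimination. arXiv:2306.00886 (2023)

\bibitem{NND}
Nakamura, K., Nishino, M., Denzumi, S.: Single family algebra operation on
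BDDs and ZDDs leads to exponential blow-up. arXiv:2403.05074 (2024)

\bibitem{OpenAI}
OpenAI: Choiceless polynomial time with counting does not capture polynomial
time. Preprint, github.com/openai/math (September 2026)

\bibitem{SP}
Suciu, D., Paredaens, J.: Any algorithm in the complex object algebra with
powerset needs exponential space to compute transitive closure. In: Proc.\
PODS (1994)

\bibitem{Vardi}
Vardi, M.Y.: The complexity of relational query languages. In: Proc.\ STOC,
pp.\ 137--146 (1982)

\end{thebibliography}

\end{document}
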